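# The Price of Pairwise Comparisons in Metagenomic Binning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metagenomic binning groups DNA fragments, called contigs, by species. Suppose that $N$ contigs of length $L=\Theta(\log N)$ come from a fixed number of unknown third-order Markov sources with positive transition probabilities. Greenberg and Shomorony showed that the threshold for perfect binning is $LC\approx\log N$, where $C$ is the smallest Chernoff information between two species. Their scheme estimates the sources, and they asked whether pairwise comparisons can do as well. We find the limits of graphs whose components are the bins and whose edges are decided, possibly at random, from two contigs at a time without knowledge of the species. If the bins must be cliques, the length must grow by a constant factor, which tends to $4$ for similar species. If they may have diameter two, a surplus $LC-\log N=\omega(\sqrt{\log N})$ is sufficient, and is necessary in the worst case. At diameter three the surplus falls to $\kappa\log\log N$, for an explicit $\kappa\ge 47.25$. On average over nearby species, no larger diameter, distance function or data-dependent threshold improves $\kappa$. With estimation, the corresponding coefficient is $-1/2$.

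## I. Introduction

Sequencing a microbial community yields many contigs whose species of origin are unknown. Binning algorithms try to recover these origins from composition, most often from the tetranucleotide frequency (TNF) vector of each contig.

Greenberg and Shomorony [1] modeled each species as a third-order Markov process. They showed that the threshold for perfect binning is $L\approx(\log N)/C_{\min}$, where $C_{\min}$ is the Chernoff information of the closest pair of species. Their algorithm pools many contigs to estimate each process. They left open whether this step is needed, and suggested working directly with a graph of thresholded pairwise distances.

We study this question for graphs whose connected components are meant to be the bins. We allow any test for placing an edge, including tests that read the full sequences. What matters is the *depth* of the graph: the number of edges needed to link two contigs of one species. The best possible penalty relative to $(\log N)/C_{\min}$ has three regimes. It is of order $\log N$ at depth one, just above $\sqrt{\log N}$ at depth two, and of order $\log\log N$ from depth three onward. Thus graphs can attain the first-order limit of [1], but they remain at least $(47.75-o(1))(\log\log N)/C_{\min}$ symbols short of what estimation achieves. The converse at depth two is a worst-case statement. The converse for larger depths is an average over nearby species.

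Later work on Markov mixtures gives estimation-based algorithms that are near-optimal up to constants [2], and Chernoff exponents are known for other mixture models [3]. For distance-based methods, exponential consistency is known for a fixed number of i.i.d. sequences [4]. Khalifa [5] shows that linkage clustering with an edit distance recovers Markov mixtures at length $O(\log N)$ under a separation condition. To our knowledge, no earlier bound is sharp over all pairwise tests, and the dependence on depth has not been identified.

Several ingredients are borrowed. Our depth-one rule is a two-sample test in the spirit of Gutman [6]. The converse for large depth rests on the polynomial gap between Hoeffding's universal test [7] and the likelihood ratio test; see [8], [9]. We connect that gap to clustering through the exchangeability argument of conformal prediction [10]. A dimension-dependent $\log\log N$ term also appears in Penrose's analysis of Gaussian minimal spanning trees [11]. The coefficient $-1/2$ is the Bahadur–Rao correction [12].

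Section II states the model and the results. Section III gives the constructions, Section IV the converses, and Section V a discussion. Supporting proofs are in the Appendix.

## II. Problem Statement

### A. The Binning Model

Let $\mathcal X$ be the four nucleotides. Let $\Omega$ be the set of strictly positive distributions $p$ on $\mathcal X^4$ with $\sum_b p(\mathbf ab)=\sum_b p(b\mathbf a)$ for all $\mathbf a\in\mathcal X^3$. Each $p\in\Omega$ defines a stationary Markov process with transitions $p(b|\mathbf a)$. We write $P_p$ for the law of a length-$L$ contig from this process. The set $\Omega$ is convex, and its direction space $V$ has dimension $d=256-64=192$.

There are $M\ge2$ distinct species $p_1,\dots,p_M\in\Omega$, with $M$ fixed. Each of $N$ independent contigs picks a species uniformly, and $\mathcal C_k$ denotes the contigs of species $k$. Perfect binning means recovering the partition $\{\mathcal C_k\}$. Logarithms are natural. Throughout, $N\to\infty$ and
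$$c:=\frac{\log N}{L}\to\frac1{\bar L}\in(0,\infty),\qquad s:=\log L=\log\log N+O(1).$$
"Whp" means with probability tending to one.

The *type* $\hat x\in\bar\Omega$ of a contig $\mathbf x$ is its TNF vector, counted cyclically as in [1]. For $z\in\bar\Omega$ and $p\in\Omega$, the conditional entropy and conditional relative entropy are
$$H_c(z)=-\sum z(\mathbf ab)\log z(b|\mathbf a),\qquad D(z\|p)=\sum z(\mathbf ab)\log\frac{z(b|\mathbf a)}{p(b|\mathbf a)}.$$

The letters $a$ and $A$ denote small and large positive constants that may change from line to line. They may depend on $M$, $\bar L$ and the compact subset of $\Omega$ under discussion. We write $f\asymp g$ for $ag\le f\le Ag$.

### B. Graph Rules

To allow randomization, each contig carries an independent uniform *tag* in $[0,1]$. The law $P_p$ includes the tag.

**Definition 1.** A *graph rule* specifies, for each $N$, a symmetric measurable relation $\sim$ on tagged contigs. It may depend on $N$, $L$ and $M$, but not on the species.

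- It has *depth* $t\in\{1,2,\dots,\infty\}$ if whp the subgraph induced on $\mathcal C_k$ is connected with diameter at most $t$, uniformly for $p_k$ in compact subsets of $\Omega$.
- It *separates* a pair of species if whp no edge joins their contigs.

If a rule of depth $t$ separates all pairs, then whp two contigs share a species exactly when a path of at most $t$ edges joins them. Depth one corresponds to a direct "same or different" decision for each pair. Depth $\infty$ corresponds to single linkage at a preset threshold.

### C. Chernoff Information

Let $\theta(p)$ be the orthogonal projection of the vector $(\log p(b|\mathbf a))$ onto $V$. The next lemma collects standard facts about the exponential family of Markov chains [13].

**Lemma 1.** The map $\theta:\Omega\to V$ is a diffeomorphism. For $z\in\bar\Omega$ and $r,p\in\Omega$,
$$D(z\|p)=D(r\|p)+\langle\theta(r)-\theta(p),z-r\rangle+D(z\|r).\tag{1}$$
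The function $D(\cdot\|r)$ is convex, with positive definite Hessian on $\Omega$. For $r$ in a compact set, $D(z\|r)\asymp|z-r|^2$ on $\bar\Omega$. Moreover, $u\mapsto D\big(r\|\theta^{-1}(\theta(r)+u)\big)$ is convex, and is $\asymp|u|^2$ near $0$.

For $p\ne q$, continuity gives $\lambda=\lambda(p,q)\in(0,1)$ and $r^*\in\Omega$ with
$$\theta(r^*)=(1-\lambda)\theta(p)+\lambda\theta(q),\qquad D(r^*\|p)=D(r^*\|q)=:C(p,q).$$
By (1), for all $z\in\bar\Omega$,
$$(1-\lambda)D(z\|p)+\lambda D(z\|q)=C(p,q)+D(z\|r^*),\tag{2}$$
$$D(z\|p)-D(z\|q)=\langle\theta(q)-\theta(p),z-r^*\rangle.\tag{3}$$
Hence $C(p,q)=\min_z\max\{D(z\|p),D(z\|q)\}$, and the *Chernoff point* $r^*$ is the unique minimizer. This is the Chernoff information of [1]. We set $C(p,p)=0$.

We measure excess length by the *surplus*
$$\Gamma(p,q)=L\,C(p,q)-\log N.$$

### D. Main Results

Depth one is governed by
$$Z(p,q)=\inf_{r\in\Omega}\max\{C(p,r),C(r,q)\}.$$

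**Theorem 1 (depth one).**

(a) There is a rule of depth one that separates every pair with $\bar L>1/Z(p,q)$.

(b) If $\bar L<1/Z(p,q)$, then every rule of depth one whp places an edge between $p$ and $q$.

(c) For $p\neq q$, we have $0<Z(p,q)<C(p,q)$ and $Z(p,q)\le\log2$. As $p$ and $q$ tend to a common point of $\Omega$, $C(p,q)/Z(p,q)\to4$.

**Theorem 2 (depth two).**

(a) For any $g_N\to\infty$, some rule of depth two separates all pairs with $\Gamma\ge g_N\sqrt L$, uniformly on compact sets.

(b) Let $C(p_1,p_2)=1/\bar L$, let $U$ be a neighborhood of $(p_1,p_2)$, and let $g>0$ be constant. For every rule of depth two there is $\pi>0$ with the following property. For all large $N$, some pair in $U$ has $\Gamma\ge g\sqrt L$ and receives an edge between its two species with probability at least $\pi$.

For larger depths, define
$$\kappa(p,q)=\frac{d-1}{2}\max\{\lambda,1-\lambda\}-\frac12\ \ge\ 47.25 .$$

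**Theorem 3 (depth three and beyond).**

(a) There is a rule of depth three that, for every $\varepsilon>0$, separates all pairs with $\Gamma\ge(\kappa(p,q)+\varepsilon)\log L$, uniformly on compact sets.

(b) Label $p_1\ne p_2$ so that $\lambda(p_1,p_2)\le1/2$. Suppose that $\Gamma(p_1,p_2)=O(\log L)$ and $\Gamma(p_1,p_2)\le\kappa'\log L$, for a constant $\kappa'<\kappa(p_1,p_2)$. Every neighborhood of $p_2$ supports a probability measure $\sigma$ on $\{q:C(p_1,q)=C(p_1,p_2)\}$ with the following property. Let $\varrho_N$ be any symmetric measurable real function of two tagged contigs, possibly depending on $p_1$. If the second species is drawn from $\sigma$, then whp there is no threshold $\epsilon$ for which $\mathcal C_1$ is a component of the graph $\{\varrho_N\le\epsilon\}$.

Part (b) covers graph rules of every depth. It also covers single linkage with any distance, even when a genie picks the threshold after seeing the labels. The measure $\sigma$ is normalized surface measure in the coordinates given by the Chernoff point.

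For comparison, we record the limit for unrestricted algorithms.

**Proposition 1.** For fixed species, some algorithm that does not know the distributions bins perfectly whp if $LC_{\min}-\log N+\frac12\log L\to\infty$. If this condition fails, no algorithm does, even with the distributions known.

In particular, the boundary case $\bar L=1/C_{\min}$ with $L=\bar L\log N+O(1)$ is achievable, although [1] places it on the impossible side. The gap between the best graph and the best algorithm is
$$\Big(\frac{191}{2}\max\{\lambda,1-\lambda\}+o(1)\Big)\frac{\log\log N}{C}\quad\text{symbols.}$$

## III. Achievability

### A. Probabilities of Types

We need type probabilities up to constant factors.

**Lemma 2.** Let $K\subset\Omega$ be compact. The following hold uniformly for $p\in K$.

(i) Every sequence has probability $\asymp e^{-L[H_c(\hat x)+D(\hat x\|p)]}$. In particular, given the type, the laws of a contig under two species in $K$ agree up to constant factors.

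(ii) There are at most $(L+1)^d$ types, and each type $z$ has probability at most $Ae^{-LD(z\|p)}$. Every $z\in K$ with $Lz$ integral is a type, and has probability $\asymp L^{-d/2}e^{-LD(z\|p)}$.

**Lemma 3.** Let $K\subset\Omega$ be compact and fix $a_0,\alpha,B>0$. Let $p,r\in K$ with $|r-p|\ge a_0$, and put $u=\theta(r)-\theta(p)$. The following hold uniformly, with constants that may also depend on $a_0,\alpha,B$.

(i) $P_p(|\hat x-p|\ge t/\sqrt L)\le Ae^{-at^2}$ for $t\ge0$.

(ii) $P_p(\langle u,\hat x-r\rangle\ge-B/L)\le AL^{-1/2}e^{-LD(r\|p)}$.

(iii) For a large enough constant $B_0$, define the *window*
$$W_p(r)=\{\text{types }z:\ |z-r|\le L^{-1/2},\ |\langle u,z-r\rangle|\le B_0/L\}.$$
Then $LD(z\|p)=LD(r\|p)+O(1)$ on $W_p(r)$, and $P_p(W_p(r))\asymp L^{-1/2}e^{-LD(r\|p)}$.

(iv) Let $\nu(z)=(z-p)/|z-p|$. For $\gamma\ge a_0$ and any unit vector $\nu_0\in V$,
$$P_p\big(\hat x\in K,\ D(\hat x\|p)\ge\gamma\big)\le AL^{d/2-1}e^{-L\gamma},$$
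$$P_p\big(\hat x\in K,\ D(\hat x\|p)\ge\gamma+\alpha|\nu(\hat x)-\nu_0|^2\big)\le AL^{-1/2}e^{-L\gamma}.$$

Whp $|\mathcal C_k|\ge N/(2M)$ for each $k$. By Lemma 2(ii) and a union bound, whp every $\mathbf x\in\mathcal C_k$ satisfies
$$D(\hat x\|p_k)\le c^+:=c+(d+1)s/L.\tag{4}$$

### B. Depths One and Two

*Proof of Theorem 1(a).* Join $\mathbf x$ and $\mathbf y$ if some $r\in\Omega$ has $D(\hat x\|r)\le c^+$ and $D(\hat y\|r)\le c^+$. On the event (4), each species forms a clique. On the same event, an edge between $p$ and $q$ gives an $r$ with $C(p,r)\le c^+$ and $C(r,q)\le c^+$. If $Z(p,q)>1/\bar L$, this is impossible for large $N$. ∎

*Proof of Theorem 2(a).* Let $m=\min\{s,\sqrt{g_N/3}\}$, and mark the contigs with tag at most $m/N$. Join a marked $\mathbf y$ with $\hat y\in\Omega$ to $\mathbf x$ if $D(\hat x\|\hat y)\le c+m^2/\sqrt L$.

Whp every species has a marked contig. By Lemma 3(i), whp every marked type $\hat y$ is within $m/\sqrt L$ of its species $p$. Then $|D(z\|\hat y)-D(z\|p)|\le Am/\sqrt L$ for all $z\in\bar\Omega$. By (4), each marked contig is therefore adjacent to its whole species.

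If such a $\mathbf y$ is joined to a contig $\mathbf x$ of species $q$, then both $D(\hat x\|p)$ and $D(\hat x\|q)$ are at most $c+2m^2/\sqrt L$. This forces $\Gamma(p,q)\le2m^2\sqrt L<g_N\sqrt L$. ∎

### C. Depth Three

At depth two, one noisy contig stands in for an entire species. To remove the resulting $\sqrt L$ loss, we mark enough contigs to fill a small divergence ball around each species. An outlying contig then attaches to a marked contig lying in its own direction.

It suffices to construct a rule for one compact set $K$ and one $\varepsilon>0$. Indeed, take compact sets $K^{(j)}$ exhausting $\Omega$ and $\varepsilon=1/j$. Switching to the $j$th rule once its failure probabilities stay below $1/j$ gives a single rule for all $K$ and $\varepsilon$.

Let $K_1\subset\Omega$ be compact and contain $\theta^{-1}(\operatorname{conv}\theta(K))$ in its interior. By Lemma 1, we can fix $0<c_1\le1/(4\bar L)$ so small that the conditions $p\in K$, $D(y\|p)\le2c_1$ and $D(y\|r)\le c_1$ imply
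$$y,r\in K_1,\qquad |D(x\|r)-D(x\|p)|\le\frac1{4\bar L}\quad\text{for all }x\in\bar\Omega.\tag{5}$$
The parameter $\delta\in(0,1)$ will be chosen last. The constants $a,A$ do not depend on it.

> **Algorithm 1: A graph of depth three**
>
> 1. Let $N_1=L^{1/2+\delta}e^{Lc_1}$. Mark the contigs with tag at most $N_1/N$.
> 2. Let $c_0=c+(d/2-1+2\delta)s/L$. Put $\ell(x)=c_0$ for $x\in K_1$, and $\ell(x)=c+(d+2)s/L$ otherwise.
> 3. Let $\Phi(x,y)=\sup\{D(x\|r):r\in\Omega,\ D(y\|r)\le c_1\}$.
> 4. Join a marked $\mathbf y$ to $\mathbf x$ whenever $\Phi(\hat x,\hat y)\le\ell(\hat x)$.

In words, an edge is placed when every species that could plausibly have produced the marked contig could also have produced the other one.

**Lemma 4.** For a species $p\in K$, whp its marked contigs form a clique, and each of its unmarked contigs is adjacent to one of them.

*Proof.* By (4) and Lemma 3(iv), whp all contigs of $p$ satisfy
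$$D(\hat x\|p)\le\ell(\hat x)-\delta s/L.\tag{6}$$
By Lemma 2(ii), whp all the marked ones satisfy $D(\hat y\|p)\le2c_1$. By (5), a marked contig is then adjacent to every contig with $D(\hat x\|p)\le1/(2\bar L)$. This includes the other marked contigs.

Now let $x$ be a type with $D(x\|p)>1/(2\bar L)\ge2c_1$. Let $y_x$ be the point of the segment $[p,x]$ with $D(y_x\|p)=c_1$, and write $x=(1+T)y_x-Tp$. Both $|y_x-p|$ and $|x-y_x|$ are bounded below, so $T\asymp1$.

By Lemma 3(iii), the expected number of marked contigs of $p$ in $W_p(y_x)$ is $\asymp N_1L^{-1/2}e^{-Lc_1}=L^\delta$. So this window has no such contig with probability at most $e^{-aL^\delta}$. Whp, then, the windows of all types $x$ are occupied.

Take $y\in W_p(y_x)$ and any $r$ with $D(y\|r)\le c_1$. Put $w=\theta(r)-\theta(p)$. By (1), the function $\Delta(z)=D(z\|r)-D(z\|p)$ is affine with gradient $-w$. Hence
$$\Delta(x)=(1+T)\big[\Delta(y)+\langle w,y-y_x\rangle\big]-T\,D(p\|r).$$
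We have $\Delta(y)\le A/L$ and $|y-y_x|\le L^{-1/2}$. Since $r\in K_1$, we also have $D(p\|r)\ge a|w|^2$. Therefore
$$\Delta(x)\le A/L+A|w|L^{-1/2}-a|w|^2\le A/L .$$
Thus $\Phi(x,y)\le D(x\|p)+A/L$, and (6) supplies the edge. ∎

So the rule has depth three. To prove separation, let $p,q\in K$ have $\Gamma\ge(\kappa(p,q)+\varepsilon)s$. By symmetry, it suffices to exclude edges from marked contigs of $p$ to contigs of $q$. We first confine the contigs of $q$ to a half-space.

Let $\gamma=\eta s/L$, with $\eta>0$ chosen below. Since $c\le D(r^*\|p)\le A\lambda^2$, we have $\lambda\ge a$. Taking $z=q$ in (2) gives $D(q\|p)\ge c/(1-\lambda)>c_0+\gamma$ for large $N$. So there is a point $x_0$, with $\theta(x_0)$ strictly between $\theta(p)$ and $\theta(q)$, such that $D(x_0\|p)=c_0+\gamma$. Let
$$\mathcal H=\{x\in\bar\Omega:\langle\theta(x_0)-\theta(p),x-x_0\rangle\ge0\}.$$
By (2),
$$LD(x_0\|q)-\log N\ge\frac{\Gamma-(1-\lambda)(d/2-1+2\delta+\eta)s}{\lambda}\ge\Big(-\frac12+\frac{\varepsilon-2\delta-\eta}{\lambda}\Big)s .$$
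In particular, $x_0$ stays away from $q$. The vectors $\theta(x_0)-\theta(q)$ and $\theta(x_0)-\theta(p)$ point in opposite directions. So if $3\delta+\eta\le\varepsilon$, Lemma 3(ii) gives
$$NP_q(\hat x\notin\mathcal H)\le AL^{-\delta}.\tag{7}$$

**Lemma 5.** Let $\nu(y)=(y-p)/|y-p|$ and $\nu_0=\nu(x_0)$. There is $a_1>0$, independent of $\delta$ and $\eta$, such that the following holds for large $N$. If $D(y\|p)\le c_1$, or if
$$D(y\|p)\le c_1+a_1\big(\gamma+|\nu(y)-\nu_0|^2\big),$$
then $\Phi(x,y)>\ell(x)$ for every $x\in\mathcal H$.

*Proof.* For $x\in\mathcal H$, (1) gives $D(x\|p)\ge c_0+\gamma+a|x-x_0|^2$. If $x\notin K_1$, then $|x-x_0|\ge a$. After decreasing $a$, we therefore have
$$D(x\|p)\ge\ell(x)+\gamma+a|x-x_0|^2\qquad(x\in\mathcal H).\tag{8}$$
If $D(y\|p)\le c_1$, take $r=p$ in the definition of $\Phi$.

Otherwise $|y-p|\ge a$. Put $e=\nu(y)-\nu_0$, and define $r$ by
$$\theta(r)=\theta(p)+w,\qquad w=\tau\big(e+\gamma\nu(y)\big),$$
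where $\tau>0$ is a small constant. Since $\langle e,\nu(y)\rangle=|e|^2/2=-\langle e,\nu_0\rangle$,
$$\langle w,y-p\rangle\ge a\tau(|e|^2+\gamma),\qquad\langle w,x_0-p\rangle\le-a\tau|e|^2+A\tau\gamma .$$
Also $|w|^2\le2\tau^2(|e|^2+\gamma^2)$. By (1),
$$D(z\|r)=D(z\|p)-\langle w,z-p\rangle+D(p\|r),\qquad0\le D(p\|r)\le A|w|^2 .$$
For $z=y$ and small $\tau$, this gives $D(y\|r)\le D(y\|p)-a_1(|e|^2+\gamma)\le c_1$, where $a_1$ is a fixed multiple of $\tau$.

For $z=x$, use (8) and $a|x-x_0|^2-\langle w,x-x_0\rangle\ge-A|w|^2$ to get
$$D(x\|r)\ge\ell(x)+\gamma-A|w|^2+a\tau|e|^2-A\tau\gamma .$$
For small $\tau$, this exceeds $\ell(x)$. ∎

Whp all marked types of $p$ lie in $K_1$. By Lemma 3(iv), the expected number of those in $K_1$ that violate the hypothesis of Lemma 5 is at most
$$AN_1L^{-1/2}e^{-L(c_1+a_1\gamma)}=AL^{\delta-a_1\eta}.$$
Choose $\eta=2\delta/a_1$, and then $\delta$ so that $3\delta+\eta\le\varepsilon$. Whp there is no such contig, and by (7) all types of $q$ lie in $\mathcal H$. Lemma 5 then excludes every edge. This proves Theorem 3(a). ∎

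### D. Estimating the Distributions

We prove the first half of Proposition 1. By Lemma 3(i), whp each of the first $L^3$ contigs has its type within $L^{-1/3}$ of its species. Grouping types at distance at most $2L^{-1/3}$ therefore bins these contigs correctly.

Let $\tilde p_k$ be the average type of group $k$. A cyclic type has bias $O(1/L)$ and variance $O(1/L)$, so whp $|\tilde p_k-p_k|\le A/L$. Assign each contig to the $k$ that minimizes $D(\hat x\|\tilde p_k)$.

A contig of $p_k$ can be sent to bin $j$ only if $D(\hat x\|p_k)-D(\hat x\|p_j)\ge-A/L$. By (3) and Lemma 3(ii), the expected number of contigs satisfying such an inequality is at most $ANL^{-1/2}e^{-LC_{\min}}\to0$. ∎

## IV. Converse

We use one fact repeatedly. Given that a type occurs in the sample of a species, the first contig of that type follows the law of the species conditioned on the type. By Lemma 2(i), changing the species changes this law by at most a constant factor.

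### A. Depth One

Suppose $Z(p,q)<1/\bar L$. Then there are $r\in\Omega$ and distinct $z,z'\in\Omega$ such that $D(z\|p)$, $D(z\|r)$, $D(z'\|r)$ and $D(z'\|q)$ are all below $1/\bar L$. Choose types $z_L\to z$ and $z'_L\to z'$. By Lemma 2(ii), whp a sample of $r$ contains both types, a sample of $p$ contains $z_L$, and a sample of $q$ contains $z'_L$.

The rule has depth one on $r$. So two independent contigs of $r$, conditioned on these types, are nonadjacent with probability $o(1)$. The same is then true when the first comes from $p$ and the second from $q$. This proves Theorem 1(b). ∎

### B. Depth Two

We need a way to place a second species opposite a given point. For $z\ne p$ in $\Omega$ and $\gamma>0$, let $Q(p,z,\gamma)$ be the species $q$ with
$$\theta(q)=\theta(z)+\beta\big(\theta(z)-\theta(p)\big),\qquad\beta>0,\qquad D(z\|q)=\gamma .$$
By Lemma 1, $D(z\|q)$ increases strictly from $0$ to $\infty$ with $\beta$. So $\beta$ and $Q$ are well defined and continuous. Expanding $\beta D(\cdot\|p)+D(\cdot\|q)$ around $z$ by (1) gives
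$$C(p,q)\ge\frac{\beta D(z\|p)+\gamma}{1+\beta}.\tag{9}$$
If $\gamma=D(z\|p)$, then $z$ is the Chernoff point, $C(p,q)=\gamma$ and $\lambda=1/(1+\beta)$. In particular, $Q(p_1,r^*,C(p_1,p_2))=p_2$.

*Proof of Theorem 2(b).* The idea is that a common neighbor of two outliers cannot tell in which direction the species has been shifted by $O(L^{-1/2})$.

Write $p=p_1$. Choose distinct $z,z'$ close to $r^*$ with $D(z\|p)=D(z'\|p)=1/\bar L$. The vectors $z-p$ and $z'-p$ are linearly independent. So some $w\in V$ has $\langle w,z-p\rangle=-2$ and $\langle w,z'-p\rangle=2$.

Choose types $z_L\to z$ and $z_L'\to z'$ whose divergences $\gamma,\gamma'$ from $p$ are both $c-ds/L+O(1/L)$. For a constant $g'$, define
$$\theta(p^\pm)=\theta(p)\pm g'w/\sqrt L,\qquad q^+=Q(p^+,z_L,\gamma),\qquad q^-=Q(p^-,z'_L,\gamma').$$
If $z,z'$ are close enough to $r^*$, both pairs $(p^\pm,q^\pm)$ lie in $U$ for large $N$. By (1), for large $N$,
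$$D(z_L\|p^+)\ge\gamma+\frac{g'}{\sqrt L},\qquad D(z_L'\|p^-)\ge\gamma'+\frac{g'}{\sqrt L},\qquad D(z'_L\|p^+)\le\gamma'.$$
The two values of $\beta$ have positive limits that do not depend on $g'$. By (9), we can therefore fix $g'$ so that both pairs have $\Gamma\ge g\sqrt L$. Constants may now depend on $g'$ and $w$.

By Lemma 2(ii), whp $z_L$ occurs in samples of $p$ and of $q^+$. Likewise, whp $z'_L$ occurs in samples of $p$, of $q^-$ and of $p^+$.

Let $X,X'$ be independent contigs of $p$ conditioned on the types $z_L,z_L'$. Let $\mathcal N$ be the set of all tagged contigs adjacent to both. In a sample of $p$, condition on the positions of the first occurrences of the two types. Every other contig then has law $P_p$ conditioned on an event of probability $1-o(1)$. So depth two implies
$$\Pr(X\sim X')+\mathbb E\min\{1,2NP_p(\mathcal N)\}\ge1-o(1).$$
For each large $N$, one of the following two cases must hold.

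*Case 1: $\Pr(X\sim X')\ge1/4$.* The first contig of $q^+$ with type $z_L$ and the first contig of $p^+$ with type $z_L'$ are then adjacent with probability at least $a$.

*Case 2: $\Pr(NP_p(\mathcal N)\ge1/8)\ge1/4$.* By (1), for every $y$,
$$D(y\|p^+)+D(y\|p^-)-2D(y\|p)=D(p\|p^+)+D(p\|p^-)\le A/L .$$
Lemma 2(i) and the Cauchy–Schwarz inequality give
$$P_{p^+}(\mathcal N)\,P_{p^-}(\mathcal N)\ge aP_p(\mathcal N)^2 .$$
Hence, for one choice of sign, $NP_{p^\pm}(\mathcal N)\ge a$ with probability at least $1/8$.

Suppose the sign is $+$. Since $\mathcal N$ consists of neighbors of $X$, the neighborhood of $X$ has $P_{p^+}$-mass at least $a/N$ with probability at least $1/8$. The same holds, with probability at least $a$, for the first contig of $q^+$ with type $z_L$. One of the contigs of $p^+$ then falls in that neighborhood with probability at least $a$. For the sign $-$, use $X'$ and $q^-$ instead. ∎

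### C. Arbitrary Depth

We now prove Theorem 3(b). Write $p=p_1$, $C=C(p_1,p_2)$ and $\Gamma=LC-\log N$. The first step shows that a connected species absorbs almost all of its own probability mass.

Suppose $|\mathcal C_1|=n\ge2$, and define
$$\epsilon_0=\max_{\mathbf x\in\mathcal C_1}\ \min_{\mathbf y\in\mathcal C_1\setminus\{\mathbf x\}}\varrho_N(\mathbf x,\mathbf y),\qquad\mathcal B=\Big\{\mathbf x:\min_{\mathbf y\in\mathcal C_1}\varrho_N(\mathbf x,\mathbf y)>\epsilon_0\Big\}.$$
If $\mathcal C_1$ is a component at threshold $\epsilon$, then $\epsilon\ge\epsilon_0$, and hence $\mathcal C_2\subset\mathcal B$.

Add one new contig of $p$ to $\mathcal C_1$. If it lies in $\mathcal B$, it has the strictly largest nearest-neighbor distance among the $n+1$ contigs. By exchangeability,
$$\mathbb E[P_p(\mathcal B)\mid n]\le\frac1{n+1}.\tag{10}$$

The second step shows that such a small set cannot contain the second species. Let $\Sigma$ be a small neighborhood of $r^*$ in the hypersurface $\{z:D(z\|p)=C\}$. For $z\in\Sigma$, let $q_z=Q(p,z,C)$, with parameters $\beta_z$ and $\lambda_z=1/(1+\beta_z)$. Then $C(p,q_z)=C$. Let $\sigma$ be normalized surface measure on $\Sigma$, carried over by $z\mapsto q_z$.

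Since $\kappa'<\kappa(p_1,p_2)$, we can take $\Sigma$ and $\delta>0$ so small that
$$(1-\lambda_z)\frac{d-1}2-\frac12-\kappa'\ge2\delta\qquad(z\in\Sigma).\tag{11}$$
Put $h=(d/2-1-\delta)s$. Let $\tilde z$ be the point on the ray from $p$ through $z$ with $LD(\tilde z\|p)=\log N+h$. Then $|\tilde z-z|=O(s/L)$. Let $W_z=W_p(\tilde z)$. By Lemma 3(iii),
$$NP_p(W_z)\asymp L^{\delta-(d-1)/2}.\tag{12}$$

For $v\in W_z$ we have $LD(v\|z)=O(1)$. Put $\xi=L\langle\theta(z)-\theta(p),v-z\rangle$. By (1),
$$LD(v\|p)=LC+\xi+O(1),\qquad LD(v\|q_z)=LC-\beta_z\xi+O(1).$$
The first relation gives $\xi=h-\Gamma+O(1)$. So the likelihood ratio of $q_z$ to $p$ is constant on $W_z$ up to bounded factors. Moreover,
$$NP_{q_z}(W_z)\asymp L^{-1/2}e^{\beta_zh-(1+\beta_z)\Gamma}\ge L^{\delta}.\tag{13}$$
For the last inequality, use $\Gamma\le\kappa's$. The exponent of $L$ is then at least
$$(1+\beta_z)\Big[(1-\lambda_z)\Big(\frac{d-1}2-\delta\Big)-\frac12-\kappa'\Big],$$
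which is at least $\delta$ by (11).

A given type belongs to $W_z$ only for $z$ within $2L^{-1/2}$ of it. These $z$ have $\sigma$-measure $O(L^{-(d-1)/2})$. With (12), this gives
$$\int P_{q_z}(\mathcal B\mid W_z)\,d\sigma\le A\int P_p(\mathcal B\mid W_z)\,d\sigma\le AL^{-\delta}\,NP_p(\mathcal B).$$

The set $\mathcal B$ is independent of $z$, and whp $n\ge N/(2M)$. By (10) and Markov's inequality, $P_{q_z}(\mathcal B\mid W_z)\le1/2$ whp over $z$ and $\mathcal C_1$. On that event, (13) gives $NP_{q_z}(\mathcal B^c)\ge aL^\delta$. So whp some contig of $\mathcal C_2$ lies outside $\mathcal B$, and no threshold makes $\mathcal C_1$ a component. ∎

### D. Unrestricted Algorithms

It remains to prove the second half of Proposition 1. Let $C(p_1,p_2)=C_{\min}$, and suppose that $\Gamma(p_1,p_2)+s/2$ is bounded above along a subsequence. Let $W=W_{p_1}(r^*)$. By Lemma 3(iii), with probability at least $a$ some contig labeled 1 or 2 has its type in $W$.

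Switch the label of the first such contig between 1 and 2. This is an involution that leaves the data unchanged. By (3) and Lemma 2(i), it changes probabilities by a bounded factor. Outside an event of probability $o(1)$, it also changes the true partition. Any algorithm errs on at least one of the two outcomes, so its error probability is at least $a-o(1)$. ∎

## V. Discussion

For schemes that read the bins off a graph as components, the question of [1] has a two-part answer. Pooling contigs into estimates is unnecessary at first order, provided that paths of length two are allowed. It is necessary at second order, in the averaged sense of Theorem 3(b).

The reason is geometric. A connected species must absorb its outliers in every direction, which amounts to testing against a divergence ball. An algorithm that has estimated both species only needs a half-space. The tails of these two regions differ by a factor $L^{(d-1)/2}$, and TNF vectors have $d=192$.

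Our converses do not cover methods that tolerate edges between species and correct them by voting or spectral analysis. Nor do they cover distances learned from the whole sample. The rules of depths two and three use random marks, and we do not know whether a deterministic function of two TNF vectors attains $\kappa$. Finally, the expansions require $\log N$ to be large compared with $d\log L$, so they should not be read as numerical predictions for present-day samples.

## Appendix

### A. Proof of Lemma 1

The difference $D(z\|p)-D(z\|r)=\sum z(\mathbf ab)\log\frac{r(b|\mathbf a)}{p(b|\mathbf a)}$ is affine in $z$, which gives (1).

The gradient of $-H_c$ along $V$ is $\theta$. Writing $v(\mathbf a)=\sum_bv(\mathbf ab)$, its Hessian at $r$ is
$$v\mapsto\sum\frac{v(\mathbf ab)^2}{r(\mathbf ab)}-\sum\frac{v(\mathbf a)^2}{r(\mathbf a)} .$$
By Cauchy–Schwarz this is nonnegative, and it vanishes only if $v(\mathbf ab)=v(\mathbf a)r(b|\mathbf a)$. For $v\in V$, that condition makes $v(\mathbf a)$ an invariant measure of total mass zero for an irreducible chain, so $v=0$. Thus $\theta$ is injective with invertible derivative.

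Given $g\in V$, form the matrix with entry $e^{g(\mathbf ab)}$ from $\mathbf a$ to the suffix $\mathbf a'$ of $\mathbf ab$. Let $\rho$ and $f$ be its Perron eigenvalue and right eigenvector. The chain $p(b|\mathbf a)=e^{g(\mathbf ab)}f(\mathbf a')/(\rho f(\mathbf a))$ has $\theta(p)=g$. Hence $\theta$ is onto.

The quadratic bounds hold near $r$ by Taylor's theorem, and extend to $\bar\Omega$ by convexity and boundedness. Finally, (1) and $\min_zD(z\|p)=0$ give
$$D\big(r\|\theta^{-1}(\theta(r)+u)\big)=\max_z\{\langle u,z-r\rangle-D(z\|r)\}.$$
This is convex in $u$, and is $\asymp|u|^2$ near $0$. ∎

### B. Proof of Lemma 2

The probability of a sequence differs from the cyclic product of its transition probabilities by the initial probability and three wrap-around factors. All of these are bounded below, which gives (i).

A type is determined by $d$ of its coordinates, so there are at most $(L+1)^d$ types. The cyclic products under the transitions of $z$ sum to at most one for each initial 3-mer. So at most $64e^{LH_c(z)}$ sequences have type $z$, which gives the upper bound in (ii).

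For $z\in K$ we follow Whittle [14]. Put $n=Lz$, and consider the Eulerian multigraph on $\mathcal X^3$ with $n(\mathbf ab)$ edges for each 4-mer. The BEST theorem [15] states that it has $\tau(n)\prod_{\mathbf a}(n(\mathbf a)-1)!$ Eulerian circuits, where $\tau(n)$ counts spanning arborescences with a fixed root. So the number of sequences of type $z$ is
$$\frac{L\,\tau(n)}{\prod_{\mathbf a}n(\mathbf a)}\ \prod_{\mathbf a}\frac{n(\mathbf a)!}{\prod_bn(\mathbf ab)!}.$$
Since $\tau(n)\asymp L^{63}$, the first factor is $\asymp1$. By Stirling's formula, the 64 multinomial coefficients have product $\asymp L^{-96}e^{LH_c(z)}$. ∎

### C. Proof of Lemma 3

The points $z$ of the affine hull of $\Omega$ with $Lz$ integral form a translate of $L^{-1}(V\cap\mathbb Z^{256})$. This lattice has cells of diameter $O(1/L)$ and volume $\asymp L^{-d}$.

For any $p,r\in K$ and any type $z$,
$$P_p(\hat x=z)\le AL^{-d/2}\exp\big(-LD(r\|p)-L\langle u,z-r\rangle-aL|z-r|^2\big).\tag{14}$$
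In a compact neighborhood of $K$, this follows from Lemma 2(ii) and (1). Outside that neighborhood $|z-r|\ge a$, and half of the quadratic term pays for the factor $L^{-d/2}$. Taking $r=p$ and summing gives (i).

For (ii), split the half-space into slabs $j\le L\langle u,z-r\rangle<j+1$. Since $|u|\ge a$, some basis vector $v$ of $V\cap\mathbb Z^{256}$ has $|\langle u,v\rangle|\ge a$. Each lattice line in direction $v$ meets a slab in $O(1)$ points. Hence $e^{-aL|z-r|^2}$ sums to $O(L^{(d-1)/2})$ over a slab. Now sum (14) over $j\ge-B-1$.

For (iii), the estimate on $D$ follows from (1). When $B_0$ is large, comparing volumes shows that the window has $\asymp L^{(d-1)/2}$ lattice points. Apply Lemma 2(ii).

For (iv), allow $\alpha=0$ to treat both bounds together. In the region concerned, $LD(\cdot\|p)$ and $L|\nu(\cdot)-\nu_0|^2$ vary by $O(1)$ on each cell. So the probability is at most $AL^{d/2}\int e^{-LD(z\|p)}dz$, with the integral taken over
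$$\{z\in\Omega:D(z\|p)\ge\gamma+\alpha|\nu(z)-\nu_0|^2-A/L\}.$$
By convexity, the slope of $D(\cdot\|p)$ along rays from $p$ is at least $a$ on this set. Polar coordinates therefore give the bound
$$AL^{d/2-1}e^{-L\gamma}\int_{S^{d-1}}e^{-\alpha L|\nu-\nu_0|^2}\,d\nu .$$
The last integral is $O(1)$ for $\alpha=0$, and $O(L^{-(d-1)/2})$ for fixed $\alpha>0$. ∎

### D. Proof of Theorem 1(c)

Let $z=r^*+\tau(p-r^*)$ for small $\tau>0$. Then $D(z\|p)\le(1-\tau)C(p,q)$ and $D(z\|r^*)=O(\tau^2)$. So $C(p,r^*)<C(p,q)$, and likewise $C(r^*,q)<C(p,q)$. Hence $Z<C$.

Let $r$ be the chain whose transition probabilities average those of $p$ and $q$. Then $C(p,r)\le D(p\|r)\le\log2$, and likewise for $q$. Hence $Z\le\log2$.

By Lemma 1, if $p$ stays in a compact set and $C(p,r)\to0$, then both $r$ and the Chernoff point of $(p,r)$ approach $p$. This shows that $Z(p,q)>0$ for $p\ne q$.

It also shows that, as $p,q\to p_0$, every $r$ with $\max\{C(p,r),C(r,q)\}\le C(p,q)$ tends to $p_0$, together with the associated Chernoff points. For points $z,r$ tending to $p_0$,
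$$D(z\|r)=\big(\tfrac12+o(1)\big)\|z-r\|^2,$$
where $\|\cdot\|$ is the norm defined by the Hessian of $-H_c$ at $p_0$. Therefore $C(p,r)=(\frac18+o(1))\|p-r\|^2$, and the same formula holds for $C(r,q)$ and $C(p,q)$. Minimizing over $r$ gives $Z(p,q)=(\frac1{32}+o(1))\|p-q\|^2$, so $C/Z\to4$. ∎
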